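# Goal-Oriented Joint Source-Channel Coding of Gaussian Vectors: Reconstruction and Classification Energies Are Additive to Within a Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adding a class-dependent step to a linear encoder lets a receiver both reconstruct and classify a source. This work bounds how far such encoders can be improved. We consider a white Gaussian vector of $n$ samples that carries one class label and is sent in $n$ uses of a Gaussian channel. For balanced binary classes and every $n\ge2$, the least energy achieving distortion $D$ and classification error $P_e$ is $n(1/D-1)+Q^{-1}(P_e)^2$, to within a constant that depends only on $D$. A linear-plus-step encoder attains this once $nD\ge2$. Any error below $\operatorname{arccot}(\sqrt{1/D-1})/\pi$ requires energy beyond $n(1/D-1)$, by a margin uniform in $n$ and in the balanced classes, and this threshold is exact. For a scalar classified by its sign, with $D$ slightly below $1-2/\pi$, additivity fails and a four-level encoder saves unbounded energy as $P_e\to0$. We also treat several classes and anomaly detection.

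**Index Terms:** Joint source-channel coding, classification, anomaly detection, converse bounds, noise stability.

## I. Introduction

When a sensor must report with little delay, uncoded transmission is a natural form of joint source-channel coding (JSCC). For a Gaussian source on an additive white Gaussian noise (AWGN) channel of equal bandwidth, it minimizes the mean squared error (MSE) at every blocklength [2]. Outside such matched cases, optimal mappings are mostly described by necessary conditions and computed numerically [3].

Enttsel, Wang, Mangia, Rovatti and Gündüz [1] added a classification constraint to this problem. For a scalar source, they derived the distortion-classification-power (DCP) trade-off of piecewise linear encoders made of a linear term and a step. Their evidence of near-optimality is a comparison with a learned encoder. It leaves open what arbitrary encoders can gain, particularly when the class belongs to a whole window of samples. The class is a function of the source, so the same energy might serve both tasks.

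The closest converse results concern unequal error protection. Borade, Nakiboğlu and Zheng [4] showed that no single bit has a positive error exponent at capacity, for discrete memoryless channels with positive transition probabilities and no feedback. Nazer, Shkel and Draper [5] found the best missed-detection exponent of one special message on the AWGN channel. Merhav [6] derived random coding exponents for distinguishing a codeword from silence. Results on exponents cannot resolve energy terms of order $o(n)$.

A second line of work is Gaussian noise stability. Borell's theorem [7] implies that, under a Gaussian input, half-spaces are the easiest classes of a given probability. Its stability versions [8], [9] vary the set and keep the input Gaussian. An arbitrary encoder need not produce a Gaussian input.

This work gives converse bounds that hold for all encoders and are uniform in the dimension. For a white Gaussian vector with one label, we determine the optimal energy to within a constant, provided that $n$ is at least the number of classes. The constant depends only on the distortion and on the number of classes. For two classes, we find the exact error below which classification costs extra energy, by extending Borell's bound to inputs whose channel output tends to a Gaussian in relative entropy. We also show that the scalar case of [1] is exceptional.

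For anomaly detection (AD), we prove the same additive law when anomalies are also reconstructed, $nD\ge2$, and the two error targets are comparable. Appendices A and B contain the proofs.

## II. Problem setup

The source is $X\sim\mathcal N(0,I_n)$. Its class is $C=c(X)\in\{0,\dots,k\}$, where $k\ge1$ and $c$ is any measurable function with priors $\pi_c>0$. The encoder sends $Y=g(X)\in\mathbb R^n$, and the receiver observes $W=Y+Z$, with $Z\sim\mathcal N(0,I_n)$ independent of $X$. A decoder $h$ and a classifier $\gamma$ act on $W$.

For $0<D<1$ and $0<P_e<1/2$, we write the DCP problem as an energy minimization over all measurable $(g,h,\gamma)$:

$$
\mathcal E^\star=\inf\ \mathbb E\|Y\|^2\quad\text{s.t.}\quad \mathbb E\|X-h(W)\|^2\le nD,\quad \Pr\{\gamma(W)\ne C\}\le P_e. \tag{DCP}
$$

The setting of [1] is $n=1$. Logarithms are natural. We write $\phi$, $\Phi$ and $Q$ for the standard normal density, distribution function and tail, and $\mathrm{KL}$ for relative entropy. We set

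$$
\mathcal E_0=n(1/D-1),\qquad \beta=Q^{-1}(P_e),\qquad G=1-\sum_c\pi_c^2,\qquad H=-\sum_c\pi_c\log\pi_c .
$$

Every feasible scheme satisfies Shannon's bounds

$$
\frac n2\log\frac1D\le I(Y;W)\le\frac n2\log\Big(1+\frac{\mathbb E\|Y\|^2}{n}\Big). \tag{1}
$$

Hence $\mathcal E^\star\ge\mathcal E_0$, which is the energy of uncoded transmission.

## III. Classification

### A. Preliminaries

The vector counterpart of the encoders of [1] is

$$
g(x)=Ax+b_{c(x)}, \tag{2}
$$

with a matrix $A$ and one vector $b_c$ per class. We use it with the first $n-k$ samples sent uncoded and the vectors $b_c$ supported on the last $k$ coordinates. For two classes this encoder is causal, since only its last symbol depends on the whole window.

For the converse, we embed the channel in continuous time. Let $Y$ be bounded and let $W_t=tY+Z_t$, $0\le t\le1$, where $Z_t$ is an independent Brownian motion. Then $W_1$ is the channel output, and $W_t$ is a sufficient statistic for the path up to time $t$. The function $m(t,w)=\mathbb E[Y\mid W_t=w]$ is bounded. It is also Lipschitz in $w$, because its Jacobian is a posterior covariance. We rely on three standard facts.

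*i) Innovations* [10]. The process $B_t=W_t-\int_0^tm(r,W_r)\,dr$ is a Brownian motion in the filtration of $W$. Thus $W$ is the unique strong solution of

$$
dW_t=m(t,W_t)\,dt+dB_t,\qquad W_0=0. \tag{3}
$$

For a binary $C$, the posterior $M_t=\mathbb E[C\mid W_t]$ satisfies $dM_t=\langle\operatorname{Cov}(Y,C\mid W_t),dB_t\rangle$.

*ii) Duncan's formula* [11]. We have $\int_0^1\mathbb E\|Y-m(t,W_t)\|^2dt=2I(Y;W_1)$.

*iii) Change of measure.* Let $u_t$ be progressively measurable for the filtration generated by $Y$ and $(Z_t)$. Put $K=\int_0^1\|u_t\|^2dt$ and $N=\int_0^1\langle u_t,dZ_t\rangle$, and assume $\mathbb EK<\infty$. Then $\mathbb EN=0$, $\mathbb EN^2=\mathbb EK$, and for every Borel set $\Omega$,

$$
\Pr\{W_1\in\Omega\}\ge\mathbb E\Big[\mathbf 1\Big\{W_1+\int_0^1u_t\,dt\in\Omega\Big\}e^{-N-K/2}\Big]. \tag{4}
$$

For bounded $K$, this holds with equality by Girsanov's theorem [12]. The general case follows by stopping and Fatou's lemma.

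Conditioning on $C=c$ gives an input $Y_c$, a drift $m_c$ and an output law $\mathsf P_c$. We solve (3) for all classes with **the same** Brownian motion $B$, call the solutions $W^c$, and define

$$
d_{cc'}^2=\mathbb E\int_0^1\|m_c(t,W^c_t)-m_{c'}(t,W^{c'}_t)\|^2dt .
$$

If each class is sent as a single point, $d_{cc'}$ is the Euclidean distance between two such points. Couplings of this kind, based on Föllmer's drift, were used for entropy inequalities in [13], [14]. Combining a coupling with Girsanov's theorem is a known route to Harnack inequalities [15].

### B. Main results

The first lemma shows that the separation between classes is paid for entirely by energy that is not needed to carry information.

**Lemma 1 (Energy).** *For any pair $(C,Y)$ with $Y$ bounded,*

$$
\sum_{c<c'}\pi_c\pi_{c'}d_{cc'}^2\le\mathbb E\|Y\|^2-n\big(e^{2I(Y;W\mid C)/n}-1\big). \tag{5}
$$

The second lemma shows that $d_{cc'}$ limits a classifier almost as a Euclidean distance does.

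**Lemma 2 (Classifier).** *Let $Y$ be bounded, let $z_0,z_1>0$, and put $\lambda=\min(z_0,z_1)/(z_0+z_1)$. If some Borel set $\Omega$ has $\mathsf P_c(\Omega)\le Q(z_0)$ and $\mathsf P_{c'}(\mathbb R^n\setminus\Omega)\le Q(z_1)$, then*

$$
d_{cc'}^2\ge(z_0+z_1)^2-5/\lambda^3. \tag{6}
$$

Neither lemma assumes anything about the source. Together with (1), they give the following theorem.

**Theorem 1 (DCP solution).** *For every $n\ge1$ and every class function,*

$$
\mathcal E^\star\ge\mathcal E_0+2G\beta^2-20-8H-2H/D. \tag{7}
$$

*If $nD\ge2k$, an encoder of the form (2) is feasible with energy at most*

$$
\mathcal E_0+2G\beta^2+2k/D^2+4\log k. \tag{8}
$$

*For all $n\ge k+1$, the quantity $|\mathcal E^\star-\mathcal E_0-2G\beta^2|$ is bounded by a constant that depends only on $D$ and $k$.*

For balanced binary classes and $nD\ge2$, the proof gives

$$
-10-2\Big(1+\frac1D\Big)\log2\ \le\ \mathcal E^\star-\mathcal E_0-\beta^2\ \le\ \frac{n(1-D)^2}{D(nD-1)}. \tag{9}
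$$

Here $\mathcal E_0$ and $\beta^2$ are the energies of the two corner cases of [1], linear encoding and antipodal signalling. Considering the tasks separately bounds $\mathcal E^\star$ only by the larger of the two. By (9), their sum is needed, up to a constant, whatever the window length, the error target and the shape of the classes.

The constants in Theorem 1 do not reveal where classification starts to cost energy. For two classes and $S>0$, let $P_0(S)$ be the Bayes risk of deciding $\mathbf 1\{X_1>Q^{-1}(\pi_1)\}$ from $\sqrt S X_1$ plus standard Gaussian noise. For balanced classes,

$$
P_0(S)=\operatorname{arccot}(\sqrt S)/\pi,
$$

which is the upper end of the Pareto range in [1].

**Lemma 3 (Risk).** *Fix $S>0$ and $\pi_1\in(0,1)$. Consider a sequence of pairs $(C,Y)$ of arbitrary dimensions, with $C$ binary, $\Pr\{C=1\}=\pi_1$, and $Y$ of finite energy. If the output laws satisfy*

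$$
\mathrm{KL}\big(\mathsf P_W\,\|\,\mathcal N(0,(1+S)I)\big)\to0,
$$

*then the lower limit of the Bayes risks is at least $P_0(S)$.*

For Gaussian inputs, this is a consequence of Borell's theorem. Lemma 3 constrains only the output, so the input may, for example, be a finite codebook.

**Theorem 2 (Pareto range).** *Fix $D$, $P_e$ and $\pi_1$. Take the infimum of $\mathcal E^\star-\mathcal E_0$ over all $n\ge1$ and all binary class functions with prior $\pi_1$. It is zero if $P_e\ge P_0(1/D-1)$, and strictly positive otherwise.*

Finally, we return to $n=1$. There, for balanced classes, (7) is weaker than the elementary bound $\mathcal E^\star\ge\beta^2$, and the additive law can fail.

**Proposition 1 (Scalar source).** *Let $n=1$, $C=\mathbf 1\{X>0\}$ and $D=1-2/\pi-\xi>0$, with $\xi>0$. Let $\mathcal E^{\rm pl}$ be the value of (DCP) over the encoders $\alpha x+b\operatorname{sign}(x)$, $\alpha,b\ge0$, of [1]. Then*

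$$
\liminf_{P_e\to0}\frac{\mathcal E^\star-\beta^2}{\beta}>0,\qquad
\liminf_{P_e\to0}\frac{\mathcal E^{\rm pl}-\beta^2}{\beta}\ge\sqrt{\frac{8\xi}{\pi}}.
$$

*Moreover, the four-level encoders $g(x)=\operatorname{sign}(x)\,(\beta+4a\mathbf 1\{|x|>a\})$ give*

$$
\limsup_{P_e\to0}\frac{\mathcal E^\star-\beta^2}{\beta}=o(\xi)\quad\text{as }\xi\to0 .
$$

For small $\xi$, the scalar design of [1] therefore exceeds the optimum by an unbounded amount as $P_e\to0$. The energy it spends beyond $\beta^2$ can be reduced by an arbitrarily large factor.

## IV. Anomaly detection

### A. Preliminaries

Following [1], a window is normal ($C=0$) if it lies in the high-density region $\{\|x\|\le T\}$, which has probability $\theta\in(0,1)$. We assume no contamination. We replace the constraint on $P_e$ by separate targets for the false positive and false negative rates:

$$
\mathrm{FPR}=\Pr\{\gamma(W)=1\mid C=0\}\le Q(z_0),\qquad
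\mathrm{FNR}=\Pr\{\gamma(W)=0\mid C=1\}\le Q(z_1).
$$

Here $z_0,z_1>0$, and $\lambda$ is as in Lemma 2.

### B. Main results

We first count the distortion of all windows, normal or not.

**Theorem 3 (DCP solution).** *The least energy $\mathcal E^\star_{\rm AD}$ that meets both targets with overall MSE at most $D$ satisfies*

$$
-\frac{2H}{D}-\frac{5\theta(1-\theta)}{\lambda^3}\ \le\ \mathcal E^\star_{\rm AD}-\mathcal E_0-\theta(1-\theta)(z_0+z_1)^2\ \le\ \frac2{D^2}.
$$

*The lower bound holds for all $n$. The upper bound holds for $nD\ge2$ and is met by an encoder of the form (2).*

When $\lambda$ is bounded away from zero, the gap is bounded uniformly in $n$, in $\theta$ and in the targets. The encoder places all anomalies on one side and gives the normal windows an offset on the other, as in the construction of [5].

In contrast, a flag modeled on [1] equals $0$ for normal windows and $\pm b$ for anomalies, and is detected by its magnitude. By the Neyman–Pearson lemma it needs $b\ge z_0+z_1$. Its energy thus exceeds that of the one-sided flag by at least $(1-\theta)^2(z_0+z_1)^2$.

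The design rule of [1] reconstructs only the normal signal. Under that criterion the additive law fails, because the transmitter can signal an anomaly by staying silent, the situation studied in [6].

**Proposition 2 (Silent anomalies).** *Let $\sigma^2=\mathbb E[\|X\|^2\mid C=0]/n$ and $D<\sigma^2$. Any scheme with MSE at most $D$ conditioned on $C=0$ has energy at least $\theta n(\sigma^2/D-1)-1/D$. The encoder $g(x)=\alpha x\mathbf 1\{\|x\|\le T\}$, with $\alpha^2=1/D-1/\sigma^2$, achieves this MSE with energy $\theta n(\sigma^2/D-1)$. It admits a detector $\mathbf 1\{\|w\|<\psi\}$ with*

$$
\theta\,\mathrm{FPR}+\mathrm{FNR}\le\bigg(\frac{2\sqrt{1+\alpha^2}}{2+\alpha^2}\bigg)^{n/2}.
$$

## V. Numerical results

Table I evaluates (9) for balanced classes, $n=100$ and $D=1/4$. Uncoded transmission then needs a signal-to-noise ratio of $3$, so $\mathcal E_0=300$. The threshold of Theorem 2 is $P_0(3)=1/6$.

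| $P_e$ | $10^{-6}$ | $10^{-9}$ | $10^{-12}$ |
|---|---|---|---|
| Lower bound, any encoder | 305.6 | 319.0 | 332.5 |
| Encoder (2) | 332.0 | 345.4 | 358.9 |

*Table I: Bounds on the total energy, rounded outward.*

In these examples no encoder can save more than $0.37$ dB over (2). For $n=1000$, the possible saving is below $0.04$ dB.

## VI. Conclusion

For a white Gaussian vector with one label, and at least as many samples as classes, the energies of reconstruction and classification add to within a constant. Linear-plus-step encoders attain this law when $nD\ge2k$. For balanced classes, the upper end of the Pareto range in [1] remains the exact threshold in every dimension. The exact scalar Pareto front is not determined here. The best constants in Theorem 1 and a quantitative form of Theorem 2 also remain open.

## Appendix A

For $S\ge0$, put $\omega_t=S/(1+St)$ and $\nu=\mathcal N(0,(1+S)I)$. The solution $W^*$ of $dW^*_t=\omega_tW^*_t\,dt+dB_t$, $W_0^*=0$, is the output process of the input $\mathcal N(0,SI)$. We write $x^+$ and $x^-$ for positive and negative parts.

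***Proof of Lemma 1.*** For any bounded input, let $v_t=m(t,W_t)-\omega_tW_t$. By orthogonality,

$$
\mathbb E\|v_t\|^2=\mathbb E\|Y-\omega_tW_t\|^2-\mathbb E\|Y-m(t,W_t)\|^2 .
$$

Since $Y-\omega_tW_t=(Y-SZ_t)/(1+St)$, the first term equals $(\mathbb E\|Y\|^2-nS)/(1+St)^2+n\omega_t$. Duncan's formula then gives

$$
\mathbb E\int_0^1\|v_t\|^2dt=\frac{\mathbb E\|Y\|^2-nS}{1+S}+n\log(1+S)-2I(Y;W)=2\,\mathrm{KL}(\mathsf P_W\|\nu). \tag{10}
$$

The last equality follows by expanding the relative entropy, and holds for every input of finite energy.

Next, let $\Delta$ be a path with $\Delta_0=0$ and square-integrable derivative. Integration by parts with $\dot\omega=-\omega^2$, followed by Cauchy–Schwarz, gives

$$
\int_0^1\|\dot\Delta_t-\omega_t\Delta_t\|^2dt=\int_0^1\|\dot\Delta_t\|^2dt-\omega_1\|\Delta_1\|^2\ge\frac1{1+S}\int_0^1\|\dot\Delta_t\|^2dt. \tag{11}
$$

Choose $S=e^{2I(Y;W\mid C)/n}-1$, drive $W^*$ by the common $B$, and set $\Delta^c=W^c-W^*$. Then $\dot\Delta^c-\omega\Delta^c$ is the process $v$ of class $c$. Averaging (10) over the classes and using (11),

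$$
\sum_c\pi_c\,\mathbb E\int_0^1\|\dot\Delta^c_t\|^2dt\le\mathbb E\|Y\|^2-nS .
$$

Finally, $\dot\Delta^c_t-\dot\Delta^{c'}_t=m_c(t,W^c_t)-m_{c'}(t,W_t^{c'})$, and any vectors $x_c$ satisfy $\sum_{c<c'}\pi_c\pi_{c'}\|x_c-x_{c'}\|^2\le\sum_c\pi_c\|x_c\|^2$. This proves (5). ∎

***Proof of Lemma 2.*** Call the two classes $0$ and $1$, and assume by symmetry that $z_0\le z_1$. Write $z=z_0+z_1$ and $d=d_{01}$, so that $z_0=\lambda z$ and $\lambda\le1/2$. We may assume $z\ge6$ and $d\le z$, since otherwise (6) is trivial.

For each class, draw $Y_c$ from its conditional law given the path $W^c$, and put $Z^c_t=W^c_t-tY_c$. Then $(Y_c,Z^c,B)$ has the same law as in the original model of class $c$. In particular, $Z^c$ is a Brownian motion independent of $Y_c$, and every process adapted to $B$ is adapted to the filtration of $(Y_c,Z^c)$. Define

$$
u_t=m_1(t,W^1_t)-m_0(t,W^0_t),\qquad K=\int_0^1\|u_t\|^2dt,\qquad N_c=\int_0^1\langle u_t,dZ^c_t\rangle .
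$$

We have $\mathbb EK=\mathbb EN_c^2=d^2$ and $\mathbb EN_c=0$.

For $\eta\in[0,1]$, the point $(1-\eta)W^0_1+\eta W^1_1$ is reached from $W^0$ by the shift $\eta u$, and from $W^1$ by the shift $-(1-\eta)u$. Set

$$
\ell_0(\eta)=\eta N_0+\frac{\eta^2K-z_0^2}{2},\qquad
\ell_1(\eta)=-(1-\eta)N_1+\frac{(1-\eta)^2K-z_1^2}{2}.
$$

Apply (4) to $\Omega$ for class $0$ and to its complement for class $1$. Since $Q(x)\le\phi(x)/x$,

$$
\mathbb E\,e^{-\max\{\ell_0(\eta),\ell_1(\eta)\}}\le e^{z_0^2/2}Q(z_0)+e^{z_1^2/2}Q(z_1)\le\frac{2}{\sqrt{2\pi}\,\lambda z}.
$$

We average this bound over $\eta$ with a Gaussian weight. With

$$
F(\eta)=\max\{\ell_0(\eta),\ell_1(\eta)\}+\frac{z^2(\eta-\lambda)^2}{8},\qquad \Psi=\int_0^1e^{-F(\eta)}d\eta,
$$

we obtain $\mathbb E\Psi\le4/(\lambda z^2)$.

We now bound $\Psi$ from below on each sample path. Let $\Lambda=1+K+|N_0|+|N_1|+z^2/4$, so that $\mathbb E\Lambda\le(1+z)^2+z^2/4\le2z^2$. The function $F$ is $(\Lambda-1)$-Lipschitz on $[0,1]$. Hence, for every $\eta\in[0,1]$,

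$$
\Psi\ge e^{-F(\eta)}\int_0^1e^{-(\Lambda-1)x}dx\ge e^{-F(\eta)}/\Lambda. \tag{12}
$$

There is an $\eta$ at which $\max\{\ell_0,\ell_1\}=(1-\eta)\ell_0+\eta\ell_1$. Indeed, take $\eta=0$ if $\ell_0(0)\ge\ell_1(0)$, take $\eta=1$ if $\ell_1(1)\ge\ell_0(1)$, and otherwise take a point where the two functions cross. Put $J=K/2+N_0-N_1$ and $y=z^2/2-J$. The identity

$$
(1-\eta)\lambda^2+\eta(1-\lambda)^2=\eta(1-\eta)+(\eta-\lambda)^2
$$

shows that, at this $\eta$,

$$
-F(\eta)=\eta(1-\eta)\,y+\tfrac38z^2(\eta-\lambda)^2 .
$$

Let $\tilde y=\min\{y^+,z^2/2\}$. If $y>0$, then

$$
-F(\eta)\ge\tilde y\,\big[\eta(1-\eta)+\tfrac34(\eta-\lambda)^2\big]\ge\tfrac34\lambda^2\tilde y,
$$

because the bracket is concave in $\eta$ and so is smallest at an endpoint. By (12), $\frac34\lambda^2\tilde y\le2\log(1+\sqrt{\Lambda\Psi})$, and this also holds when $y\le0$. Jensen's inequality and Cauchy–Schwarz give

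$$
\mathbb E\tilde y\le\frac{8}{3\lambda^2}\log\big(1+\sqrt{8/\lambda}\big).
$$

Finally, $y\le\tilde y+J^-$ and $J^-\le(K/4+N_0)^-+(K/4-N_1)^-$. Since $x^-\le(2/e)e^{-x/2}$ and $\mathbb Ee^{\pm N_c/2-K/8}\le1$, we have $\mathbb EJ^-\le4/e$. Therefore

$$
\lambda^3(z^2-d^2)=2\lambda^3\,\mathbb Ey\le\frac{8\lambda^3}{e}+\frac{16\lambda}{3}\log\big(1+\sqrt{8/\lambda}\big).
$$

The right side increases with $\lambda$, and at $\lambda=1/2$ it equals $1/e+\frac83\log5<5$. ∎

***Reduction to bounded inputs.*** Replace an input $Y$ of finite energy by $Y\mathbf 1\{\|Y\|\le r\}$ and let $r\to\infty$. The energy converges, and the law of $(C,Y,W)$ converges in total variation. Hence all error probabilities converge. Mutual information is lower semicontinuous, so the upper limits of the right sides of (5) and (10) do not exceed their original values. It thus suffices to prove (14), (18) and Lemma 3 for bounded inputs.

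***Proof of Theorem 1.*** Let $\beta(p)=Q^{-1}(p)$ for $p<1/2$, and $\beta(p)=0$ otherwise. Since $e^{x^2/2}Q(x)$ is decreasing,

$$
\beta(p)^2\le\beta(ap)^2+2\log a\qquad(a\ge1). \tag{13}
$$

The error probability of class $c$ is at most $P_e/\pi_c$. Apply Lemma 2 with $\Omega=\{\gamma\ne c\}$ and $z_0=z_1=\beta(P_e/\min\{\pi_c,\pi_{c'}\})$. With (13), this gives

$$
d_{cc'}^2\ge4\beta^2-8\log\frac1{\min\{\pi_c,\pi_{c'}\}}-40,
$$

an inequality that is trivial if $z_0=0$. Now $\sum_{c<c'}\pi_c\pi_{c'}=G/2$ and $\min\{\pi_c,\pi_{c'}\}\ge\pi_c\pi_{c'}$. Lemma 1 therefore yields

$$
\mathbb E\|Y\|^2-n\big(e^{2I(Y;W\mid C)/n}-1\big)\ge2G\beta^2-8H-20. \tag{14}
$$

For balanced binary classes, the same calculation gives $\beta^2-2\log2-10$ on the right. Moreover, $I(Y;W\mid C)=I(Y;W)-I(C;W)\ge\frac n2\log\frac1D-H$ by (1). Hence

$$
n\big(e^{2I(Y;W\mid C)/n}-1\big)\ge n\big(e^{-2H/n}/D-1\big)\ge\mathcal E_0-2H/D. \tag{15}
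$$

This proves the lower bounds in (7) and (9).

For the upper bounds, let the $b_c$ be the vertices of a regular simplex in the last $k$ coordinates, with edge $2\beta(P_e/k)$ and $\sum_c\pi_cb_c=0$. By the union bound, the nearest-vertex classifier has risk at most $P_e$. By (13), the energy of these coordinates is $2G\beta(P_e/k)^2\le2G\beta^2+4\log k$.

If $nD\ge2k$, send $\alpha x_i$ for $i\le n-k$, with $1+\alpha^2=(n-k)/(nD-k)$. Estimate these samples linearly and the other $k$ by zero. The total distortion is $(n-k)/(1+\alpha^2)+k=nD$, and

$$
(n-k)\alpha^2-\mathcal E_0=\frac{nk(1-D)^2}{D(nD-k)}\le\frac{2k}{D^2}.
$$

This proves (8) and the upper bound in (9).

Only finitely many $n$ satisfy $k<n<2k/D$. For each of them, choose a finite quantizer of $X$ with MSE below $D$, and send its index in the first coordinate using sufficiently widely spaced amplitudes. This achieves MSE $D$ with an energy depending only on $n$ and $D$. Since $H\le\log(k+1)$, the last claim follows. ∎

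***Proof of Lemma 3.*** Write $\delta=\mathrm{KL}(\mathsf P_W\|\nu)\to0$ and fix $s\in(0,1)$. The first two steps bound the risk at time $s$. The third shows that little is gained between time $s$ and time $1$.

*Step 1: posterior projections are nearly Gaussian.* Let $t\le s$ and $\varsigma_t^2=\omega_t+1/(1-t)$. For a real variable $U$, a binary $C'$ and an independent standard normal $Z'$, let $\delta'$ be the relative entropy of $U+Z'/\sqrt{1-t}$ with respect to $\mathcal N(0,\varsigma_t^2)$. We claim that for every $\varepsilon>0$ there is $L=L(\varepsilon,S,s)$ such that

$$
\Big[\big(\operatorname{Cov}(U,C')-\sqrt{\omega_t}\,\phi(\Phi^{-1}(\mathbb EC'))\big)^+\Big]^2\le\varepsilon+L\delta'. \tag{16}
$$

The variational formula for relative entropy, applied to $x^2/(4\varsigma_t^2)$, gives $\mathbb EU^2\le4\varsigma_t^2(1+\delta')$. It therefore suffices to show that the left side of (16) tends to zero along any sequence with $\delta'\to0$.

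Pass to a subsequence along which $t$ and the law of $(U,C')$ converge. By Pinsker's inequality and division of characteristic functions, the limit of $U$ is $\mathcal N(0,\omega_t)$. The covariances converge because the second moments are bounded. For a Gaussian $U$ and a given $\mathbb EC'$, the covariance is largest when $C'$ indicates an upper tail, and it then equals $\sqrt{\omega_t}\,\phi(\Phi^{-1}(\mathbb EC'))$. This proves (16).

Now let $W_t$ be the output process of $Y$, without conditioning on the class. Given $W_1$, the path is a Brownian bridge for every input. The relative entropy of $(W_t,W_1)$ with respect to $(W^*_t,W^*_1)$ thus equals $\delta$. Given $W_t=w$, we have

$$
\frac{W_1-w}{1-t}=Y+\frac{Z_1-Z_t}{1-t},
$$

and for $W^*$ the corresponding law is $\mathcal N(\omega_tw,\varsigma_t^2I)$. By the chain rule, the relative entropy between these conditional laws has mean at most $\delta$.

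Put $M_t=\mathbb E[C\mid W_t]$, $q_t=\Phi^{-1}(M_t)$ and $\chi_t=\operatorname{Cov}(Y,C\mid W_t)$. Conditionally on $W_t$, apply (16) to the projection of $Y-\omega_tW_t$ on the direction of $\chi_t$. Projection does not increase relative entropy, and $\varepsilon$ is arbitrary, so

$$
\mathbb E\int_0^s\Big[\big(\|\chi_t\|-\sqrt{\omega_t}\,\phi(q_t)\big)^+\Big]^2dt\to0. \tag{17}
$$

*Step 2: the risk at time $s$.* We adapt the time-change argument of Eldan [9]. Let $\varrho_t=\int_0^t\|\chi_r\|^2\phi(q_r)^{-2}dr$. By Itô's formula,

$$
dq_t=\frac{\langle\chi_t,dB_t\rangle}{\phi(q_t)}+\frac{q_t}{2}\,d\varrho_t .
$$

Thus $e^{-\varrho_t/2}q_t$ is a continuous local martingale with quadratic variation $\zeta_t=1-e^{-\varrho_t}$. By the Dambis–Dubins–Schwarz theorem [12], it equals $q_0+\tilde B(\zeta_t)$ for a Brownian motion $\tilde B$ in the time-changed filtration. Hence $M_t=\tilde M(\zeta_t)$, where

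$$
\tilde M(\zeta)=\Phi\bigg(\frac{q_0+\tilde B(\zeta)}{\sqrt{1-\zeta}}\bigg)=\Pr\{q_0+\tilde B(1)>0\mid\tilde B(\zeta)\}
$$

is a bounded martingale. Let $R(x)=\min\{x,1-x\}$ and $\zeta^*=S/(1+S)$. The squared correlation of $\tilde B(\zeta^*)$ and $\tilde B(1)$ is $\zeta^*$, so $\mathbb ER(\tilde M(\zeta^*))=P_0(S)$.

Fix $0<\varepsilon<R(\pi_1)$. Let $\tau$ be the first time at which $R(M_t)=\varepsilon$, or $s$ if that is earlier. Up to time $\tau$, the value $\phi(q_t)$ is bounded below. By (17) and Minkowski's inequality, $\varrho_\tau$ is at most $\int_0^s\omega_t\,dt=\log(1+sS)$ plus a term that vanishes in probability. Since $s<1$, we get $\Pr\{\zeta_\tau>\zeta^*\}\to0$.

The time $\zeta_\tau$ is a stopping time in the time-changed filtration, and $R$ is concave. Optional stopping therefore gives

$$
\mathbb ER(M_s)+\varepsilon\ge\mathbb ER(M_\tau)\ge\mathbb ER\big(\tilde M(\zeta_\tau\wedge\zeta^*)\big)-o(1)\ge P_0(S)-o(1).
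$$

As $\varepsilon$ is arbitrary, the Bayes risk based on $W_s$ has lower limit at least $P_0(S)$.

*Step 3: the remaining time.* Fix a class $c$. Let $\tilde W$ equal $W^c$ up to time $s$ and then follow $d\tilde W_t=\omega_t\tilde W_t\,dt+dB_t$, where $B$ is the innovation of $W^c$. The kernel that produces $\tilde W_1$ from $W^c_s$ does not depend on $c$. Let $\mathrm{TV}_c$ be the total variation distance between the laws of $(W^c_s,W^c_1)$ and $(W^c_s,\tilde W_1)$. Any classifier based on $W_1$ then has risk at least $\mathbb ER(M_s)-\max_c\mathrm{TV}_c$. It remains to show that $\limsup\mathrm{TV}_c$ tends to zero as $s\to1$.

Put $\Delta=W^c-\tilde W$ and $K=\int_0^1\|\dot\Delta_t\|^2dt$. Then $\dot\Delta-\omega\Delta$ vanishes before time $s$ and equals the process $v$ of class $c$ afterwards. Also, $\sum_c\pi_c\mathrm{KL}(\mathsf P_c\|\nu)=\delta+I(C;W)$. By (10) and (11),

$$
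\mathbb EK\le\frac{2(1+S)(\delta+\log2)}{\pi_c},\qquad\|\Delta_1\|^2\le(1-s)K .
$$

Let $\ell=\log(d\mathsf P_c/d\nu)$. Up to an additive constant,

$$
\ell(w)=\log\mathbb E\,e^{\langle Y_c,w\rangle-\|Y_c\|^2/2}-\omega_1\|w\|^2/2,
$$

so $\nabla^2\ell\succeq-I$. Fix $\eta>0$ and set $V=W^c_1+\eta\Delta_1$. The function $x\mapsto\ell(W_1^c+x\Delta_1)+x^2\|\Delta_1\|^2/2$ is convex. Comparing its slopes on $[-1,0]$ and $[0,\eta]$ gives

$$
\ell(W^c_1)-\ell(\tilde W_1)\le\frac{\ell(V)-\ell(W^c_1)}{\eta}+\frac{1+\eta}{2}\|\Delta_1\|^2 .
$$

Let $a=\log(2/\pi_c)$. On $\{\ell>a\}$ we have $d\mathsf P_W/d\nu>2$, so $\mathsf P_c\{\ell>a\}\to0$ by Pinsker's inequality. By (4) with the shift $\eta\dot\Delta$, and by Markov's inequality, every $x>0$ satisfies

$$
\Pr\{\ell(V)>a\}\le e^x\,\mathsf P_c\{\ell>a\}+\frac{\eta\sqrt{\mathbb EK}+\eta^2\,\mathbb EK/2}{x}.
$$

Hence $\Pr\{\ell(V)>a\}\to0$. We also have $\mathbb E\,\ell(W_1^c)^-=\int e^\ell\ell^-d\nu\le1$.

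Let $p$ and $\tilde p$ be the densities of $(W^c_s,W^c_1)$ and $(W^c_s,\tilde W_1)$. By the bridge property, $\log(p/\tilde p)$ is $\ell$ evaluated at the second argument, minus a function of the first. Furthermore, $(p-\tilde p)/(p+\tilde p)=\tanh(\frac12\log(p/\tilde p))$. Comparing the means of this function under the two laws, we find

$$
2\,\mathrm{TV}_c^2\le\int\frac{(p-\tilde p)^2}{p+\tilde p}\le\mathbb E\min\big\{2,\ (\ell(W^c_1)-\ell(\tilde W_1))^+\big\}.
$$

The preceding bounds now give

$$
\limsup\,2\,\mathrm{TV}_c^2\le\frac{a+1}{\eta}+\frac{(1+\eta)(1-s)(1+S)\log2}{\pi_c}.
$$

Choosing $\eta=(1-s)^{-1/2}$ and letting $s\to1$ completes the proof. ∎

***Proof of Theorem 2.*** Let $S=1/D-1$. With the class $\mathbf 1\{x_1>Q^{-1}(\pi_1)\}$, the encoder $\sqrt S x$ has energy $\mathcal E_0$, distortion $D$ and risk $P_0(S)$. This proves the first claim.

Conversely, (1) and (10) show that every feasible scheme satisfies

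$$
2\,\mathrm{KL}(\mathsf P_W\|\nu)\le D\,(\mathbb E\|Y\|^2-\mathcal E_0).
$$

If the infimum is zero, Lemma 3 applies to a sequence of feasible schemes, and so $P_e\ge P_0(S)$. ∎

***Proof of Proposition 1.*** Let $D_0=1-2/\pi=\operatorname{Var}|X|$, and consider feasible schemes as $\beta\to\infty$. By the Neyman–Pearson lemma, $\mu(y)=\Phi^{-1}(\Pr\{\gamma(y+Z)=1\})$ is $1$-Lipschitz. Put $\beta'=\beta-\beta^{-1/2}$, $A_0=\{\mu\le-\beta'\}$ and $A_1=\{\mu\ge\beta'\}$. These closed sets are at distance at least $2\beta'$. By Markov's inequality,

$$
\Pr\{Y_c\notin A_c\}\le2Q(\beta)/Q(\beta')\le2e^{-\sqrt\beta/2}.
$$

*Arbitrary encoders.* Suppose that the energy is at most $\beta^2+o(\beta)$ along a sequence. Let $a_c$ be a point of $A_c$ nearest to the origin. Then $|a_0|+|a_1|\ge2\beta'$ and

$$
\mathbb EY_c^2\ge a_c^2\Pr\{Y_c\in A_c\}+2|a_c|\,\mathbb E(|Y_c|-|a_c|)^+ .
$$

Since $\beta'^2=\beta^2-o(\beta)$, averaging over $c$ forces $|a_c|\sim\beta$ and $\mathbb E(|Y_c|-|a_c|)^+\to0$. The points $a_0$ and $a_1$ have opposite signs. So $-a_c$ lies within $o(\beta)$ of $A_{1-c}$, and is far from $A_c$. It follows that $Y-a_C\to0$ in probability.

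The total variation distance between $(X,W)$ and $(X,a_C+Z)$ therefore vanishes. Let $X_r$ be $X$ clipped to $[-r,r]$. Clipping the decoder as well shows that the lower limit of the MSE is at least $\mathbb E\operatorname{Var}(X_r\mid C)$. This tends to $D_0>D$ as $r\to\infty$, a contradiction.

*Encoders of [1].* We may assume that the energy is at most $4\beta^2$, so $\alpha\le2\beta$. There are points $x_0<0<x_1$ of size $O(e^{-\sqrt\beta/2})$ with $g(x_c)\in A_c$. Hence $b\ge\beta'-o(1)$.

Revealing $C$ shows that $D$ is at least the minimum MSE of $|X|$ given $\alpha|X|+Z$. Its derivative in $\alpha^2$ is minus the mean squared posterior variance [16]. The posterior is a Gaussian of variance at most $1$ restricted to a half-line, so this derivative is at least $-1$. Thus $\alpha^2\ge\xi$, and the energy is at least

$$
b^2+2\alpha b\sqrt{2/\pi}\ge\beta^2+\beta\sqrt{8\xi/\pi}-o(\beta).
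$$

*Four-level encoder.* Let $U=4a\mathbf 1\{|X|>a\}$, $p=2Q(a)$ and $F=\mathbf 1\{U+Z\operatorname{sign}(X)>2a\}$. Then

$$
\mathbb E[F\mid X]=Q(2a)+(1-2Q(2a))\mathbf 1\{|X|>a\}.
$$

As $a\to\infty$, this gives $\operatorname{Var}F\sim p$ and $\operatorname{Cov}(|X|,F)\sim pa$. The best affine estimate of $|X|$ from $F$ thus has MSE $D_0-(1+o(1))pa^2$. For small $\xi$, choose a large $a$ with $pa^2=2\xi$, so that this MSE is strictly below $D$.

The pair $(\operatorname{sign}W,\mathbf 1\{|W|>\beta+2a\})$ equals $(\operatorname{sign}X,F)$ except with probability at most $Q(\beta)$. The scheme is therefore feasible for all large $\beta$. Its energy is $\beta^2+8ap\beta+16a^2p$, and $8ap=16\xi/a=o(\xi)$. ∎

## Appendix B

***Proof of Theorem 3.*** Lemmas 1 and 2, with $\Omega=\{\gamma=1\}$, give

$$
\mathbb E\|Y\|^2-n\big(e^{2I(Y;W\mid C)/n}-1\big)\ge\theta(1-\theta)\big[(z_0+z_1)^2-5/\lambda^3\big]. \tag{18}
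$$

Combining this with (15) proves the lower bound.

For the upper bound, send the first $n-1$ samples as in the proof of Theorem 1 with $k=1$. In the last coordinate, send $-(1-\theta)(z_0+z_1)$ for a normal window and $\theta(z_0+z_1)$ for an anomaly. This coordinate has energy $\theta(1-\theta)(z_0+z_1)^2$. A threshold between the two levels, at distance $z_0$ from the normal one, meets both targets. ∎

***Proof of Proposition 2.*** Given $C=0$, the source has differential entropy $\frac n2\log2\pi+\frac n2\sigma^2+\log\theta$. Let $P^{\rm ok}=\mathbb E[\|Y\|^2\mid C=0]/n$. The Shannon lower bound and the capacity bound give

$$
1+P^{\rm ok}\ge\frac1D\exp\Big(\sigma^2-1+\frac2n\log\theta\Big)\ge\frac1D\Big(\sigma^2+\frac2n\log\theta\Big).
$$

The total energy is at least $\theta nP^{\rm ok}$, and $2\theta\log(1/\theta)<1$. This proves the lower bound.

The stated encoder has energy $\theta n\alpha^2\sigma^2=\theta n(\sigma^2/D-1)$. With the decoder $h(w)=\alpha Dw$, its conditional MSE is $(1/\sigma^2+\alpha^2)^{-1}=D$.

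Let $\psi$ be the radius at which the densities $f_0$ of $\mathcal N(0,(1+\alpha^2)I)$ and $f_1$ of $\mathcal N(0,I)$ agree. Then $\theta\,\mathrm{FPR}\le\Pr\{\|\alpha X+Z\|<\psi\}$ and $\mathrm{FNR}=\Pr\{\|Z\|\ge\psi\}$. Their sum is at most

$$
\int\min\{f_0,f_1\}\le\int\sqrt{f_0f_1}=\bigg(\frac{2\sqrt{1+\alpha^2}}{2+\alpha^2}\bigg)^{n/2}.\qquad∎
$$
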